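\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{User-Level Private Stochastic Convex Optimization:\\
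Adapting to the Unknown Rank of the Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For stochastic convex optimization in $\R^d$ with $n$ users and $m$ items per user, Asi and Liu gave an efficient user-level private algorithm with excess risk $\widetilde O\big(1/\sqrt{nm}+\sqrt d/(n\sqrt m\eps)\big)$. We replace $\sqrt d$ in this bound by the \emph{critical rank} of the problem. This number measures how close the gradients at each point are to a low-dimensional subspace, which is unknown and may change from point to point. It never exceeds $\lceil\sqrt d\rceil$, and it is logarithmic when the eigenvalues of the gradient covariance decay geometrically. Our algorithm handles non-smooth losses and arbitrary convex constraints, runs in polynomial time, and needs $\widetilde O(1/\eps)$ users. It uses no public data and is not told the rank. A lower bound shows that the rate is optimal up to logarithmic factors for every bound on the critical rank. The main tool is a mean estimator whose noise is shaped by a stable ellipsoid that is fitted to the data and never released.
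\end{abstract}

\section{Introduction}

In differentially private stochastic convex optimization (DP-SCO), a private algorithm receives samples from a distribution $\calP$ and must approximately solve
\begin{equation}
\min_{\theta\in\Theta}\; L_\calP(\theta):=\E_{z\sim\calP}[\ell(\theta;z)],
\end{equation}
where each $\ell(\cdot;z)$ is convex and $G$-Lipschitz, and $\Theta\subset\R^d$ is convex with diameter $R$. In the user-level version, each of $n$ users supplies $m$ samples, and the output must hide all the samples of any one user.

Levy et al.~\cite{LSA21} introduced this problem. Bassily and Sun~\cite{BS23} obtained the optimal worst-case rate for smooth losses and many users, and Ghazi et al.~\cite{GKK23} treated few users in super-polynomial time. Asi and Liu~\cite[Theorem 4.1]{AL24} then gave a polynomial-time algorithm for general losses. It needs $n\gtrsim\log(ndm/\delta)/\eps$ users and has excess risk
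\begin{equation}\label{eq:AL}
O\left(GR\left(\frac1{\sqrt{nm}}+\frac{\sqrt d\,\log(ndm/\delta)}{n\sqrt m\,\eps}\right)\right).
\end{equation}
Later work lowered the gradient complexity~\cite{LLA24} and replaced the Lipschitz bound by moment bounds~\cite{Low26}.

All of these bounds contain the factor $\sqrt d$, and \eqref{eq:AL} is vacuous once $d>n^2m\eps^2$. The factor is necessary when the gradients are spread evenly over all directions. In large models, however, gradients have been observed to lie near a subspace of small dimension~\cite{GRD18}. If that subspace were public, one could add most of the noise inside it. The difficulty is that it depends on the private data, and it may move as $\theta$ moves. Earlier approaches to low-rank gradients therefore use public data, or assume a fixed subspace and no constraints.

\subsection{Contributions and Technical Overview}

We show that neither assumption is needed. Our bound depends on the following quantity.

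\begin{definition}[Critical rank]\label{def:rank}
The critical rank $r^\star$ is the least integer $r\ge1$ such that for every $\theta\in\Theta$ there is a linear subspace $V_\theta$ of dimension at most $r$ with
\[
\Pr_{z\sim\calP}\left[\dist\big(\nabla\ell(\theta;z),V_\theta\big)>\frac{Gr}{\sqrt d}\right]\le\frac{r}{n\sqrt m\,\eps}.
\]
\end{definition}

Taking $V_\theta=\{0\}$ shows that $r^\star\le\lceil\sqrt d\rceil$ for every problem, so the definition imposes no assumption. Our main result (Theorem~\ref{thm:main}) is one user-level private algorithm whose excess risk on every problem is
\[
\widetilde O\left(GR\left(\frac1{\sqrt{nm}}+\frac{r^\star}{n\sqrt m\,\eps}\right)\right).
\]
If the spectrum of the gradient covariance decays geometrically, the dimension enters only through logarithms. If the gradients lie in ellipsoids of unknown orientation with semi-axes $Gj^{-p}$, then $\sqrt d$ improves to $d^{1/(2p+2)}$ (Corollary~\ref{cor:spectra}). Theorem~\ref{thm:lower} shows that the dependence on $r^\star$ is optimal. To our knowledge the upper bound is new even for $m=1$. Table~\ref{tab:comp} compares it with earlier results.

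Our logarithmic factors are much larger than those in \eqref{eq:AL}, and we do not improve the running time. Remark~\ref{rem:both} explains how to obtain \eqref{eq:AL} and our bound together.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & \textbf{Privacy term} & \textbf{With geometric decay} & \textbf{Poly.\ time} & \textbf{Users}\\ \hline
\cite{BS23} & $\frac{\sqrt d}{n\sqrt m\eps}$ & $\frac{\sqrt d}{n\sqrt m\eps}$ & Yes & $\sqrt d/\eps$\\ \hline
\cite{GKK23} & $\frac{\sqrt d}{n\sqrt m\eps^{2.5}}$ & $\frac{\sqrt d}{n\sqrt m\eps^{2.5}}$ & No & $1/\eps$\\ \hline
\cite{AL24,LLA24} & $\frac{\sqrt d}{n\sqrt m\eps}$ & $\frac{\sqrt d}{n\sqrt m\eps}$ & Yes & $1/\eps$\\ \hline
Theorem~\ref{thm:main} & $\frac{r^\star}{n\sqrt m\eps}$ & $\frac{1}{n\sqrt m\eps}$ & Yes & $1/\eps$\\ \hline
\end{tabular}
\caption{Guarantees for $G=R=1$, up to logarithmic factors. Every bound also contains the term $1/\sqrt{nm}$. The first row needs smoothness and an upper bound on $m$.}
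\label{tab:comp}
\end{table}

To estimate a gradient, we fit an ellipsoid that contains most of the sample gradients and add Gaussian noise of the same shape. The ellipsoid solves a fixed-point equation in which each point is weighted according to its position. Points deep inside get almost no weight, which keeps the ellipsoid small. The weights of distant points decay just fast enough to bound their influence, and just slowly enough to keep the fixed point stable.

To gain the factor $\sqrt m$, we must discard users whose data look atypical. But what is atypical depends on the ellipsoid, which in turn depends on the users we keep. We resolve this by starting from a large ball and shrinking it slowly, reweighting the users at each step. Each step is a contraction as long as few users look atypical. The same contraction shows that a soft count of atypical users has constant sensitivity, so that we can test it privately.

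The last difficulty is composition. The shape of the noise leaks information, and scaling the noise up does not reduce that leak. A query is cheap only if it trims many points, which biases its answer. We therefore combine many coarse answers with a few accurate ones in a multilevel estimator. An answer of accuracy $2^{-j}$ uses a share of the privacy budget proportional to $4^j$, and we request it in a $4^{-j}$ fraction of the steps.

\subsection{Related Work}

Besides the papers above, user-level DP-SCO has been studied in linear time in~\cite{GKLM25}. Afzali, Ashtiani and Smith~\cite{AAS26} give dataset-dependent guarantees through a black-box evaluator, which deletes a number of users polynomial in $d$.

At the item level, Song et al.~\cite{SSTT21} and Li et al.~\cite{LLH22} prove rank-dependent bounds for unconstrained problems with fixed subspaces. The restricted Lipschitz condition of~\cite{LLH22} is the closest precursor of Definition~\ref{def:rank}. In their setting, noise outside the subspace barely affects the loss, and the bounds scale with the square root of the rank. Theorem~\ref{thm:lower}(b) shows that this is impossible with constraints. The methods of~\cite{ZWB21,KRRT21} estimate gradient subspaces from public data. Private subspace estimation~\cite{SS21,Tsf24} avoids the ambient dimension when there is a large spectral gap. Dagan et al.~\cite{DJY24} give dimension-free mean estimation when the covariance is known.

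We borrow several ideas. Monitoring a concentration score with a single run of AboveThreshold is due to~\cite{AL24}, who build on FriendlyCore~\cite{TCK22}. Noise shaped by an unreleased covariance appears in~\cite{BGS21,BHS23,KDH23}, with sample size at least linear in $d$. Our ellipsoid is a regularized M-estimator of scatter~\cite{Mar76}, and its stability and computation are inspired by work on Lewis weights~\cite{CP15,LS19}. Multilevel debiasing comes from~\cite{BG15,ACJ21} and was applied to private optimization with sparse gradients in~\cite{GGK24}. Viewing the users as a random partition of the pooled data follows~\cite{GKK23}, and localization is from~\cite{FKT20}. The lower bounds use the fingerprinting method~\cite{BUV14} in its score-function form~\cite{CWZ23}.

\section{Preliminaries}

The dataset is $\calD=(Z_1,\dots,Z_n)\in(\calZ^m)^n$, and $L_\calD$ is the average loss over its $nm$ items. Privacy must hold for all datasets. For the risk bounds the items are i.i.d.\ from $\calP$. The set $\Theta$ is closed, and $\nabla\ell(\theta;z)$ is a fixed choice of subgradient with norm at most $G$. All selections, including $\theta\mapsto V_\theta$, are taken to be measurable. Running time counts real arithmetic, evaluations of $\ell$ and $\nabla\ell$, and projections $\Pi$ onto $\Theta$. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants, and $\widetilde O(\cdot)$ also hides powers of $\log(2ndm/\delta)$. Throughout, $0<\eps<10$.

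\subsection{Differential Privacy}

\begin{definition}
Random variables $X,Y$ are $(\eps,\delta)$-indistinguishable if $\Pr[X\in O]\le e^\eps\Pr[Y\in O]+\delta$ for all events $O$, and likewise with $X$ and $Y$ exchanged. An algorithm is user-level $(\eps,\delta)$-DP if its outputs are $(\eps,\delta)$-indistinguishable on any two datasets that differ in one user.
\end{definition}

By group privacy, changing $k$ users gives $(k\eps,ke^{k\eps}\delta)$-indistinguishable outputs.

\begin{lemma}[AboveThreshold, {\cite[Theorem 3.23]{DR14}}]\label{lem:AT}
Let $f_1,\dots,f_Q$ be real statistics, each changing by at most $4$ when one user is replaced, and let $H\in\R$. Draw $\zeta_0\sim\Lap(16/\eps)$ and $\zeta_1,\dots,\zeta_Q\sim\Lap(32/\eps)$ independently. Reporting the first $k$ with $f_k+\zeta_k>H+\zeta_0$, or that there is none, is $(\eps/2,0)$-DP.
\end{lemma}

\subsection{Gaussians with Nearby Parameters}

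Fix $b>0$. A \emph{state} is a pair $S=(A,\mu)$ with $A\succ0$ and $\mu\in\R^d$. It represents the distribution $\calN(\mu,A/b^2)$. For a symmetric matrix $E$ and a vector $f$, define the Euclidean norm
\[
\|(E,f)\|_A^2:=\|A^{-1/2}EA^{-1/2}\|_F^2+b^2\|A^{-1/2}f\|^2 .
\]
For $c\ge1$ we have
\begin{equation}\label{eq:metric}
A\preceq cA'\quad\Longrightarrow\quad\|X\|_{A'}\le c\|X\|_A\ \text{ for all }X.
\end{equation}
Hence, if $S$ and $X$ are Lipschitz functions of a real parameter, then almost everywhere
\begin{equation}\label{eq:dnorm}
\big|(\|X\|_A)'\big|\le\|\dot X\|_A+\|\dot S\|_A\|X\|_A .
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $p,p'$ be the densities represented by states $S,S'$ with $\|S'-S\|_A\le D\le1/4$. Then $\E_p[(p/p')^t]\le\exp(5t^2D^2)$ for $1\le t\le1/(4D)$.
\end{lemma}

\begin{proof}
After an affine change of variables, $p=\calN(0,I)$ and $p'=\calN(f,I+\mathrm{diag}(E_j))$ with $\sum_j(E_j^2+f_j^2)\le D^2$. At $\xi\sim p$, the log-ratio equals $\sum_j[\alpha_j(\xi_j^2-1)+\beta_j\xi_j+\gamma_j]$ with $|\alpha_j|\le|E_j|$, $|\beta_j|\le2|f_j|$ and $\gamma_j\le E_j^2+f_j^2$. Now use independence of the coordinates and the bound
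\[
\E e^{\alpha(\xi_j^2-1)+\beta\xi_j}=\frac{e^{-\alpha+\beta^2/(2-4\alpha)}}{\sqrt{1-2\alpha}}\le e^{2\alpha^2+\beta^2}\qquad(|\alpha|\le1/4).\qedhere
\]
\end{proof}

\subsection{Concentration without Replacement}

\begin{lemma}\label{lem:sample}
Take a finite list of vectors of norm at most $1$ in a Euclidean space. With probability at least $1-e^{-t}$, the mean of $m$ entries sampled without replacement is within $(1+\sqrt{2t})/\sqrt m$ of the mean of the list.
\end{lemma}

\begin{proof}
Let $Y$ be the distance between the two means. With replacement, $\E Y\le1/\sqrt m$, and bounded differences give $\E e^{sY}\le e^{s/\sqrt m+s^2/(2m)}$ for $s\ge0$. Sampling without replacement does not increase the expectation of a convex function of the sum (\cite[Theorem 4]{Hoe63}; the proof is the same for vectors). Markov's inequality finishes the proof.
\end{proof}

\section{Adaptive Mean Estimation for Nearly Low-Rank Samples}\label{sec:mean}

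In this section an analyst adaptively submits pairs $(q,B)$. The query $q$ maps $\calZ$ to the unit ball of $\R^d$, and $B\ge1$ is the requested precision. The aim is to estimate the mean $\bar q$ of $q$ over all items, with error about $r/B$ when the values of $q$ lie near a subspace of dimension $r$.

Fix an integer $1\le r\le2\sqrt d$ and a number $\La\ge C_0\log(2ndm)$, where $C_0$ is a sufficiently large absolute constant. We use without comment that $\La$ exceeds any fixed constant. We assume
\begin{equation}\label{eq:budget}
n\eps\ge2\La^8,\qquad\sum_kB_k^2\le B_{\max}^2,\quad\text{where } B_{\max}:=n\sqrt m\,\eps/\La^{10}
\end{equation}
and the sum is over all submitted pairs. For a pair $(q,B)$ set
\[
b=\frac B{\La^3},\qquad\tau=\frac{\La B}{\sqrt m},\qquad\Delta=\frac{\La^2\tau}n=\frac{\La^3B}{n\sqrt m},\qquad h=\frac1{3\La},\qquad K=\frac{\La^2}\eps .
\]
Here $\tau$ will bound the deviation of a typical user, $\Delta$ is the sensitivity, $h$ is a step size, and $K$ caps the number of atypical users. From \eqref{eq:budget} we get
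\begin{equation}\label{eq:params}
K\La^6(1+\tau)\le n,\qquad K\La^2\Delta\le\La^{-2},\qquad\Delta\le\min\{\La^{-6},\tau/2\},\qquad\sum_k\Delta_k^2\le\eps^2/\La^{14}.
\end{equation}

We now define the ellipsoid. With $a=\La+1-1/\La$, let
\[
w(s)=\frac1{1+s^a},\qquad u(s)=s^\La w(s),\qquad\psi(s)=su(s)\qquad(s\ge0).
\]
For a state $S=(A,\mu)$ write $s_x=x^\top A^{-1}x$. The \emph{residual} of a finitely supported probability measure $\nu$ on $\R^d$, at regularization $\lambda>0$, is
\[
\Phi_\nu(S;\lambda):=\left(\lambda I+B\int u(s_x)\,xx^\top\,d\nu-A,\quad\int w(s_x)\,x\,d\nu-\mu\right).
\]
When it vanishes, $\mu$ is a trimmed mean in which the points outside the ellipsoid $\{s_x\le1\}$ are softly removed. We follow an approximate zero of the residual along the schedule
\[
\lambda_t=\max\left\{\frac{8r^2}d,\ n^2m\Big(1-\frac1{n\sqrt{md}}\Big)^t\right\},\qquad t=0,1,\dots,t_\star .
\]
Here $t_\star=O(n\sqrt{md}\log(2ndm))$ is the first index with $\lambda_t=8r^2/d$. Algorithm~\ref{alg:mean} gives the full procedure.

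\begin{algorithm}[t]
\caption{Mean Estimation with a Hidden Ellipsoid}\label{alg:mean}
\textbf{Input:} dataset $\calD=(Z_1,\dots,Z_n)$, parameters $\eps,r,\La$\;
Draw $\zeta_0\sim\Lap(16/\eps)$\;
\For{each submitted pair $(q,B)$}{
Let $\nu_i$ be the empirical distribution of $q$ on $Z_i$, and let $S_0=(\lambda_0I,0)$\;
\For{$t=0,\dots,t_\star-1$, with $S_t=(A_t,\mu_t)$,}{
For each $i$, set $\Phi_i=\Phi_{\nu_i}(S_t;\lambda_t)$, $\rho_i=\|\Phi_i\|_{A_t}/\tau$ and $\omega_i=\min\{1,(3-\rho_i)_+\}$\;
Set $\bar\Phi=\frac1n\sum_i\omega_i\Phi_i$ and $c_t=\sum_i\min\{1,e^{\La(\rho_i-2)}\}+\|\bar\Phi\|_{A_t}/(\La^2\Delta)$\;
If $c_t\ge K$, leave this loop. Otherwise set $S_{t+1}=S_t+h\bar\Phi$\;
}
Let $S=(A,\mu)$ be the last state computed, and let $\score=\min\{K,\max_tc_t\}$\;
If $\score+\Lap(32/\eps)>K/2+\zeta_0$, output $\bot$ and halt\;
Output a sample from $\calN(\mu,A/b^2)$\;
}
\end{algorithm}

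An update is made only when $\|\bar\Phi\|_{A_t}\le K\La^2\Delta\le\La^{-2}$, so every $A_t$ is positive definite.

For the analysis, let $\bar\nu=\frac1n\sum_i\nu_i$. The \emph{ideal estimator} starts at the same $S_0$, iterates $S_{t+1}=S_t+h\Phi_{\bar\nu}(S_t;\lambda_t)$ with no tests, and outputs a sample from the Gaussian represented by $S_{t_\star}$. It does not depend on which user holds which item.

\begin{theorem}\label{thm:mean}
Assume \eqref{eq:budget} and let $\delta_0=e^{-\La/4}$.
\begin{enumerate}
\item The transcript of Algorithm~\ref{alg:mean} is user-level $(\eps,\delta_0)$-DP.
\item If the items are i.i.d., Algorithm~\ref{alg:mean} and the ideal estimator can be coupled on the same dataset so that their transcripts agree with probability at least $1-\delta_0$.
\item Fix any dataset, any pair $(q,B)$ with $1\le B\le B_{\max}$, and any subspace $V$ of dimension at most $r$. Let $\gamma$ be the fraction of items with $\dist(q(z),V)>r/\sqrt d$. The ideal answer $g$ satisfies
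\[
\|\E g-\bar q\|\le16\Big(\frac rB+\gamma\Big),\qquad\E\|g-\E g\|^2\le36\La^6\Big(\frac rB+\gamma\Big)^2 .
\]
\end{enumerate}
\end{theorem}

The four lemmas below are proved in Appendix~\ref{app:mean}. The first is used for both privacy and utility. It says that the iteration contracts whenever the residual is small.

\begin{lemma}\label{lem:jac}
Let $\mathsf D$ be the derivative of $\Phi_\nu(\cdot;\lambda)$ at $S=(A,\mu)$, and let $\phi=\|\Phi_\nu(S;\lambda)\|_A$. For every $X$:
\begin{enumerate}
\item[(i)] $\|\mathsf DX\|_A\le3\La(1+\phi)\|X\|_A$.
\item[(ii)] If $\phi\le1/(2\La)$ and $0\le h'\le h$, then $\|X+h'\mathsf DX\|_A\le\big(1-\frac{h'}{4\La}\big)\|X\|_A$.
\end{enumerate}
\end{lemma}

We begin with privacy. The next lemma makes no assumption on the data.

\begin{lemma}\label{lem:sens}
Fix $(q,B)$ and datasets $\calD,\calD'$ that differ in one user. Their scores differ by at most $4$. If the score of $\calD$ is less than $K-4$, their final states satisfy $\|S'-S\|_A\le2\Delta$.
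\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mean}, part 1]
Condition on the analyst's randomness. There are at most $Q\le B_{\max}^2\le n^2m$ queries. A transcript $y$ determines all the queries that were asked. Its density under $\calD$ is therefore $H_\calD(y)\prod_kp_k(y_k)$. Here $p_k$ is the Gaussian density for the $k$-th answered query, and $H_\calD(y)$ is the probability that the tests on this fixed list of queries have the observed outcomes. Define $p_k'$ in the same way for a neighbor $\calD'$. Lemmas~\ref{lem:AT} and~\ref{lem:sens} give $H_\calD(y)\le e^{\eps/2}H_{\calD'}(y)$.

Consider the run on $\calD$, and call a query \emph{safe} if its score is less than $K-4$. All Laplace variables are at most $K/8$ in absolute value, except with probability $(Q+1)e^{-\La^2/256}\le e^{-\La/2}$. In that case every answered query has score at most $3K/4$ and is safe.

Let $X_k=\log(p_k(y_k)/p_k'(y_k))$ if query $k$ is safe and answered, and let $X_k=0$ otherwise. Put $t=\La/\eps$. By Lemmas~\ref{lem:gauss} and~\ref{lem:sens}, the conditional expectation of $e^{tX_k}$ given the past is at most $\exp(20t^2\Delta_k^2)$. Each $\Delta_k$ is determined by the past, so \eqref{eq:params} gives
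\[
\E e^{t\sum_kX_k}\le e^{20\La^{-12}}\le2,\qquad\text{and so}\qquad\Pr\Big[\sum_kX_k>\eps/2\Big]\le2e^{-\La/2}.
\]
Thus the ratio of the two transcript densities is at most $e^\eps$, outside an event of probability $3e^{-\La/2}\le\delta_0$.
\end{proof}

We turn to utility. The ideal iteration stays close to a zero of the residual.

\begin{lemma}\label{lem:track}
For all $t\le t_\star$, the ideal iterates satisfy $\|\Phi_{\bar\nu}(S_t;\lambda_t)\|_{A_t}\le\Delta$. Moreover, $\psi(x^\top A_t^{-1}x)\le2$ whenever $\|x\|\le1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mean}, part 2]
Generate $\calD$ by drawing $nm$ i.i.d.\ items and then permuting them uniformly at random. The ideal interaction does not depend on the permutation. Given the unpermuted items and the whole ideal interaction, each user is therefore a uniform sample of $m$ items without replacement.

Fix a query, a step $t$ and a user $i$. By Lemma~\ref{lem:track} and the inequality $w(s)\sqrt s\le1$, each vector $(Bu(s_x)xx^\top,w(s_x)x)$ has $A_t$-norm at most $2B+b\le3B$. By Lemma~\ref{lem:sample}, with probability at least $1-e^{-\La}$,
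\[
\|\Phi_{\nu_i}(S_t;\lambda_t)-\Phi_{\bar\nu}(S_t;\lambda_t)\|_{A_t}\le3B(1+\sqrt{2\La})/\sqrt m\le\tau/2 .
\]
Since $\Delta\le\tau/2$, this gives $\rho_i\le1$ at the ideal state. There are at most $Qt_\star n=(2ndm)^{O(1)}$ such events, so all of them hold except with probability $e^{-\La/2}$. Then all $\omega_i$ equal $1$, and $c_t\le ne^{-\La}+\La^{-2}\le1$. If also every Laplace variable is at most $K/8$ in absolute value, all tests pass. With shared randomness, the two interactions then agree by induction. The total failure probability is at most $2e^{-\La/2}\le\delta_0$.
\end{proof}

It remains to see that the final ellipsoid is small and trims few points. This is the only place where the rank is used.

\begin{lemma}\label{lem:ellipsoid}
In the setting of Theorem~\ref{thm:mean}, part 3, let $\hat r=r+B\gamma$. The final ideal state $(A,\mu)$ satisfies $\tr A\le36\hat r^2$ and $\|\mu-\bar q\|\le16\hat r/B$.
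\end{lemma}

Part 3 of Theorem~\ref{thm:mean} follows, because $\E g=\mu$ and $\E\|g-\mu\|^2=\La^6\tr(A)/B^2$.

\section{Rank-Adaptive Rates for User-Level DP-SCO}\label{sec:sco}

We now build the optimization algorithm. Algorithm~\ref{alg:sgd} solves a regularized empirical problem by SGD with multilevel gradient estimates. Algorithm~\ref{alg:main} calls it with increasing regularization, repeats this for each dyadic guess of $r^\star$, and chooses among the results using fresh users. We rescale so that $G=R=1$, and set
\[
\La=\lceil C_0\log(2ndm/\delta)\rceil,\qquad n_0=\lfloor n/\La^2\rfloor,\qquad J_r=\left\lfloor\log_2\frac{n_0\sqrt m\,\eps}{\La^{11}r}\right\rfloor .
\]
Every instance of Algorithm~\ref{alg:mean} runs on a group of $n_0$ users, so its budget is $B_{\max}=n_0\sqrt m\eps/\La^{10}$. Note that $\delta_0=e^{-\La/4}\le\delta/(nm)^3$.

\begin{algorithm}[t]
\caption{Multilevel SGD for a Regularized Empirical Loss}\label{alg:sgd}
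\textbf{Input:} a group of $n_0$ users, rank $r$, center $\bar\theta\in\Theta$, regularization $\kappa\in(0,1]$\;
Set $J=J_r$, $T=4^J$, $\theta_1=\bar\theta$, and start Algorithm~\ref{alg:mean} on the group\;
Draw independent $\chi_{t,j}\sim\mathrm{Bernoulli}(4^{-j})$ for $1\le t\le T$ and $1\le j\le J$\;
If $\sum_t\chi_{t,j}>\La T4^{-j}$ for some $j$, return $\bar\theta$\;
\For{$t=1,\dots,T$}{
Let $q_t=\nabla\ell(\theta_t;\cdot)$\;
\For{each $j$ with $\chi_{t,j}=1$}{
Let $g_{t,j}$ be the answer to $(q_t,2^jr)$\;
Let $g'_{t,j}$ be a fresh answer to $(q_t,2^{j-1}r)$ if $j\ge2$, and $0$ if $j=1$\;
If Algorithm~\ref{alg:mean} has halted, return $\bar\theta$\;
}
Set $g_t=\sum_{j:\chi_{t,j}=1}4^j(g_{t,j}-g'_{t,j})$ and $\theta_{t+1}=\Pi\big(\theta_t-\frac2{\kappa(t+1)}(g_t+\kappa(\theta_t-\bar\theta))\big)$\;
}
\textbf{Return} $\theta_{T+1}$\;
\end{algorithm}

\begin{algorithm}[t]
\caption{Rank-Adaptive User-Level DP-SCO}\label{alg:main}
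\textbf{Input:} dataset $\calD$, parameters $\eps,\delta$, any point $x_0\in\Theta$\;
If $n\sqrt m\eps\le\La^{17}$, return $x_0$. Otherwise form $\La^2$ disjoint groups of $n_0$ users\;
\For{each $r\in\{1,2,4,\dots\}$ with $r\le2\sqrt d$ and $J_r\ge1$}{
Set $\alpha=\min\{1,\La^42^{-J_r}+1/\sqrt{n_0m}\}$ and $M=1+\lceil\log_2(1/\alpha)\rceil$\;
\For{$i=1,\dots,M$}{
Get $x_i$ from Algorithm~\ref{alg:sgd} on a fresh group, with rank $r$, center $x_{i-1}$ and $\kappa_i=2^{i-M}$\;
}
Set $\theta^{(r)}=x_M$. Run Algorithm~\ref{alg:mean} on a fresh group, with dimension and rank $1$, on the single pair $(\ell(\theta^{(r)};\cdot)-\ell(x_0;\cdot),\,B_{\max})$. Let $v_r$ be the answer, or $0$ if it is $\bot$\;
}
\textbf{Return} the point $\hat\theta=\theta^{(r)}$ with the smallest $v_r$\;
\end{algorithm}

\begin{theorem}[Rank-adaptive user-level DP-SCO]\label{thm:main}
Let $0<\eps<10$, $0<\delta<1$, $\La=\lceil C_0\log(2ndm/\delta)\rceil$ and $n\ge\La^{11}/\eps$. Let $\Theta\subset\R^d$ be closed and convex with diameter $R$, and let every $\ell(\cdot;z)$ be convex and $G$-Lipschitz. Algorithm~\ref{alg:main} is user-level $(\eps,\delta)$-DP and runs in time polynomial in $n,m,d$. For every $\calP$, if the items are i.i.d.\ from $\calP$ and $r^\star$ is the critical rank, then
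\[
\E\Big[L_\calP(\hat\theta)-\min_{\theta\in\Theta}L_\calP(\theta)\Big]\le O\left(GR\left(\frac{\La^2}{\sqrt{nm}}+\frac{\La^{17}\,r^\star}{n\sqrt m\,\eps}\right)\right).
\]
\end{theorem}

\begin{remark}\label{rem:both}
Under the hypotheses of~\cite[Theorem 4.1]{AL24}, one algorithm can satisfy both \eqref{eq:AL} and Theorem~\ref{thm:main}, up to constants. If $\sqrt d\le\La^{13}$, or if there are too few users for Theorem~\ref{thm:main}, run the algorithm of Asi and Liu. Otherwise give a third of the users to each algorithm, and compare the two outputs on the last third as in Algorithm~\ref{alg:main}. By \eqref{eq:valid} below, the comparison costs $O(GR(1/\sqrt{nm}+\La^{13}/(n\sqrt m\eps)))$, which both bounds dominate.
\end{remark}

The proof uses two lemmas. The first, proved in Appendix~\ref{app:sco}, says that Algorithm~\ref{alg:sgd} lands near the regularized empirical minimizer. The second is the standard stability bound for that minimizer. In both, $\calD_0$ is a group of $n_0$ users with i.i.d.\ items, the center $\bar\theta$ is fixed, and
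\[
\tilde\theta=\arg\min_{\theta\in\Theta}\Big\{L_{\calD_0}(\theta)+\frac\kappa2\|\theta-\bar\theta\|^2\Big\}.
\]

\begin{lemma}\label{lem:sgd}
If $r^\star\le r\le2\sqrt d$ and $J_r\ge1$, the output $x$ of Algorithm~\ref{alg:sgd} satisfies $\E\|x-\tilde\theta\|^2\lesssim\La^74^{-J_r}/\kappa^2$.
\end{lemma}

\begin{lemma}[{\cite[Corollary 13.8]{SB14}}]\label{lem:stab}
For every fixed $\theta\in\Theta$,
\[
\E L_\calP(\tilde\theta)-L_\calP(\theta)\le\frac\kappa2\|\theta-\bar\theta\|^2+\frac4{\kappa n_0m}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $n\sqrt m\eps\le\La^{17}$ the claim is trivial, so assume otherwise. There are at most $\La$ guesses, and each uses $M+1\le\La$ groups, so there are enough groups.

\emph{Privacy and running time.} We check \eqref{eq:budget}. First, $n_0\eps\ge\La^9/2\ge2\La^8$. Second, whenever Algorithm~\ref{alg:sgd} submits queries,
\[
\sum_kB_k^2\le\sum_{j=1}^J\La T4^{-j}\cdot2\cdot4^jr^2\le\La^2Tr^2\le B_{\max}^2,
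\]
because $2J\le\La$. The query for $v_r$ also meets the budget, and $B_{\max}\ge1$. Each user is seen by at most one instance of Algorithm~\ref{alg:mean}, so privacy follows from Theorem~\ref{thm:mean}. The number of queries and $t_\star$ are polynomial in $n,m,d$, and so is the cost of each step.

\emph{Risk of the right guess.} Let $r$ be the least power of two with $r\ge r^\star$. Then $r<2r^\star$ and $r\le2\sqrt d$. If $J_r<1$ or $\alpha=1$, the claimed bound is at least a constant and holds trivially. Otherwise let $\tilde x_i$ be the regularized empirical minimizer in phase $i$, and let $\tilde x_0$ minimize $L_\calP$. Lemma~\ref{lem:sgd} gives $\E\|x_i-\tilde x_i\|^2\lesssim\alpha^2/\kappa_i^2$ for $i\ge1$. We apply Lemma~\ref{lem:stab} in phase $i$, conditionally on the earlier phases, with $\theta=\tilde x_{i-1}$. Summing, and using $1/(n_0m)\le\alpha^2$, $\alpha/2<\kappa_1\le\alpha$ and $\kappa_M=1$, we get
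\begin{align*}
\E L_\calP(x_M)-L_\calP(\tilde x_0)
&\le\sum_{i=1}^M\Big(\frac{\kappa_i}2\E\|\tilde x_{i-1}-x_{i-1}\|^2+\frac{4\alpha^2}{\kappa_i}\Big)+\E\|x_M-\tilde x_M\|\\
&\lesssim\kappa_1+\sum_{i=1}^M\frac{\alpha^2}{\kappa_i}+\alpha
\lesssim\alpha\lesssim\frac{\La}{\sqrt{nm}}+\frac{\La^{17}r^\star}{n\sqrt m\eps}.
\end{align*}

\emph{Selection.} For any guess $r$, the query defining $v_r$ takes values in $[-1,1]$ and is independent of its group. By Theorem~\ref{thm:mean}, part 3, with $V=\R$, its ideal answer satisfies
\begin{equation}\label{eq:valid}
\E\big|v_r-\big(L_\calP(\theta^{(r)})-L_\calP(x_0)\big)\big|\lesssim\frac1{\sqrt{n_0m}}+\frac{\La^{13}}{n_0\sqrt m\eps}.
\end{equation}
The risk of $\hat\theta$ exceeds that of any candidate by at most twice the sum of these errors over the at most $\La$ guesses. Passing from ideal to real answers adds at most $\La\delta_0$. The total is within the claimed bound.
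\end{proof}

\subsection{Implications for Decaying Spectra}

\begin{corollary}\label{cor:spectra}
Let $\sigma_1^2(\theta)\ge\sigma_2^2(\theta)\ge\cdots$ be the eigenvalues of the covariance of $\nabla\ell(\theta;z)$, and let $\mathrm{tail}(r)=G^{-2}\sup_\theta\sum_{j\ge r}\sigma_j^2(\theta)$. Let $p>0$.
\begin{enumerate}
\item If $\mathrm{tail}(r)\le e^{-p(r-1)}$ for all $r$, then $r^\star\le2+p^{-1}\log(10dn\sqrt m)$. For constant $p$, the risk in Theorem~\ref{thm:main} is then $\widetilde O\big(GR(1/\sqrt{nm}+1/(n\sqrt m\eps))\big)$.
\item If $\mathrm{tail}(r)\le r^{-p}$ for all $r$, then $r^\star\le\lceil(dn\sqrt m\eps)^{1/(p+3)}\rceil$.
\item If for each $\theta$ the gradient lies almost surely in some centered ellipsoid with semi-axes $Gj^{-p}$, $1\le j\le d$, then $r^\star\le\lceil d^{1/(2p+2)}\rceil$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $V_\theta$ be spanned by the mean gradient and the top $r-1$ eigenvectors. By Markov's inequality, the probability in Definition~\ref{def:rank} is at most $d\,\mathrm{tail}(r)/r^2$. So $r^\star\le r$ whenever $r^3\ge dn\sqrt m\eps\,\mathrm{tail}(r)$, which gives the first two claims. In the third case, the gradient is within $Gr^{-p}$ of the span of the $r$ longest axes, and $r^{-p}\le r/\sqrt d$ once $r\ge d^{1/(2p+2)}$.
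\end{proof}

Allowing $V_\theta$ to move matters even in simple problems. For the geometric median, $\ell(\theta;z)=\|\theta-z\|$, suppose that the data lie in an unknown subspace $V$. The gradients can span all of $\R^d$ as $\theta$ varies. Yet $V_\theta=V+\R\theta$ shows that $r^\star\le\dim V+1$.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $\Theta$ be the unit ball and $\ell(\theta;z)=-\ip\theta z$ for $\|z\|\le2$, so that $G=R=2$. Let $r$ be an integer with $1\le r\le\sqrt d$, and let $\delta\le\eps/\sqrt d$. The following hold for every user-level $(\eps,\delta)$-DP algorithm with output in $\Theta$.
\begin{enumerate}
\item[(a)] On some distribution with $r^\star\le r$, its expected excess risk is
$\Omega\big(\min\big\{1,\frac1{\sqrt{nm}}+\frac r{n\sqrt m\eps}\big\}\big)$.
\item[(b)] Suppose $r$ exceeds an absolute constant. On some distribution whose support lies in a subspace of dimension $r$, and within distance $r/\sqrt d$ of a line in that subspace, its expected excess risk is $\Omega\big(\min\big\{1,\frac r{nm\eps}\big\}\big)$.
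\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sco}. By part (a), Theorem~\ref{thm:main} is minimax optimal up to logarithms on all the classes $\{r^\star\le r\}$ at once. Part (b) explains why the rank appears linearly. For $m=1$, a known subspace of dimension $r$ gives the privacy term $\widetilde O(\sqrt r/(n\eps))$, while an unknown one forces $r/(n\eps)$. Taking $r=\lfloor d^{1/(2p+2)}\rfloor$ and halving the data shows that, for $m=1$, the rate for ellipsoids in Corollary~\ref{cor:spectra} is also tight.

\section{Conclusion}

The factor $\sqrt d$ in user-level DP-SCO can be replaced by the critical rank, in polynomial time and with few users. Some questions remain. Our logarithmic factors and running time are large, and it would be useful to reduce both. Also, for $m>1$ our matching lower bound uses gradients that are only approximately of low rank. When they lie exactly in unknown subspaces of dimension $r$, we do not know whether the term $r/(n\sqrt m\eps)$ can be improved.

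\appendix

\section{Proofs for Section~\ref{sec:mean}}\label{app:mean}

Given a state $(A,\mu)$, write $y=A^{-1/2}x$ and $s=s_x=\|y\|^2$. Let $C_\nu=B\int u(s)yy^\top d\nu\succeq0$. The first component of the residual gives
\begin{equation}\label{eq:white}
\|C_\nu+\lambda A^{-1}-I\|_F\le\|\Phi_\nu(S;\lambda)\|_A .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:jac}}

We need two facts about the weights. For $s>0$,
\begin{equation}\label{eq:weights}
\beta(s):=\frac{su'(s)}{u(s)}=\La-\frac{as^a}{1+s^a}\in\Big[\frac1\La-1,\ \La\Big],\qquad
|sw'(s)|=\frac{as^a}{(1+s^a)^2}\le a\sqrt{u(s)\psi(s)}.
\end{equation}
The second holds because $s^{a-\La-1/2}\le1+s^a$.

Write $X=(A^{1/2}EA^{1/2},A^{1/2}f)$, so that $\|X\|_A^2=\|E\|_F^2+b^2\|f\|^2$. The point $x=0$ contributes nothing to the integrals below. For $x\ne0$ let $P=yy^\top/s$. The derivative of $s$ in the direction $X$ is $-s\ip PE$. In the coordinates $(E,f)$ we therefore have
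\[
\mathsf D(E,f)=(-E-\mathcal JE,\ -f+\mathcal KE),
\]
where
\[
\mathcal JE=B\int\beta(s)\psi(s)\ip PE\,P\,d\nu,\qquad\mathcal KE=-\int sw'(s)\ip PE\,y\,d\nu .
\]
Put $c=1+\phi$. By \eqref{eq:white}, $C_\nu\preceq cI$. Since $P$ is a rank-one projection, $\ip PE^2\le\ip P{E^2}$. Hence
\begin{equation}\label{eq:quad}
B\int\psi(s)\ip PE^2d\nu\le\tr(C_\nu E^2)\le c\|E\|_F^2 .
\end{equation}
The operator $\mathcal J$ is self-adjoint. By \eqref{eq:weights} and \eqref{eq:quad}, the spectrum of $I+\mathcal J$ lies in $[1-(1-1/\La)c,\ 1+\La c]$. For a unit vector $v$, \eqref{eq:weights} and Cauchy--Schwarz give
\[
|\ip v{\mathcal KE}|\le a\Big(\int\psi(s)\ip PE^2d\nu\Big)^{1/2}\Big(\int u(s)\ip vy^2d\nu\Big)^{1/2}\le\frac{ac}B\|E\|_F .
\]
Thus $b\|\mathcal KE\|\le2c\La^{-2}\|E\|_F$. The norm of $\mathsf D$ is at most $1+\La c+2c\La^{-2}\le3\La c$, which proves (i).

If $\phi\le1/(2\La)$, the spectrum of $I+\mathcal J$ lies in $[1/(2\La),3\La]$. Since $h'\le1/(3\La)$, the block-diagonal part of $I+h'\mathsf D$ has norm at most $1-h'/(2\La)$. The part involving $\mathcal K$ has norm at most $4h'\La^{-2}\le h'/(4\La)$. This proves (ii). \qed

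\subsection{Proof of Lemma~\ref{lem:sens}}

We interpolate between the two datasets. For $\sigma\in[0,1]$, give weight $\pi_i=1$ to each of the $n-1$ common users, weight $1-\sigma$ to the remaining user of $\calD$, and weight $\sigma$ to that of $\calD'$. Run the inner loop on these $n+1$ users, multiplying the $i$-th summand in $\bar\Phi$ and in $c_t$ by $\pi_i$. The values $\sigma=0$ and $\sigma=1$ give the runs on $\calD$ and $\calD'$.

The score is continuous in $\sigma$. To see this, let $m_t$ be the maximum of those $c_0,\dots,c_t$ that are computed, capped at $K$. Suppose $m_{t-1}$ is continuous. Then $m_t$ is continuous on the open set $\{m_{t-1}<K\}$. At all other points it is continuous because $m_{t-1}\le m_t\le K$.

Let $U$ be the relatively open set of $\sigma$ where the score is below $K$. On $U$ the loop runs to the end, and all quantities are locally Lipschitz in $\sigma$. We claim that almost everywhere on $U$,
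\begin{equation}\label{eq:claim}
\|\dot S_t\|_{A_t}\le\Delta\quad(t\le t_\star),\qquad|\dot c_t|\le4\quad(t<t_\star).
\end{equation}
We have $\dot S_0=0$. Suppose $\|\dot S_t\|_{A_t}\le\Delta$. Until further notice, all norms are taken at $A_t$.

\emph{The weights move slowly.} If $\rho_i\le3$, then \eqref{eq:dnorm}, Lemma~\ref{lem:jac}(i) and \eqref{eq:params} give
\begin{equation}\label{eq:rho}
|\dot\rho_i|\le\frac{3\La(1+3\tau)\Delta+3\tau\Delta}\tau\le\frac{12\La^3(1+\tau)}n\le\frac1{K\La}.
\end{equation}
Since $c_t<K$, the users with $\rho_i\ge2$ have total weight less than $K$. Only those with $2\le\rho_i\le3$ can have $\dot\omega_i\ne0$. Hence $\sum_i\pi_i|\dot\omega_i|\le1$, and $\bar\omega:=\frac1n\sum_i\pi_i\omega_i$ lies in $[1/2,1]$.

\emph{The update contracts.} Let $\nu=\frac1{n\bar\omega}\sum_i\pi_i\omega_i\nu_i$. This is a probability measure, and $\bar\Phi=\bar\omega\,\Phi_\nu(S_t;\lambda_t)$. From $c_t<K$ we get $\|\bar\Phi\|\le\La^{-2}$, so $\|\Phi_\nu(S_t;\lambda_t)\|\le1/(2\La)$. Let $\mathsf D$ be the derivative in Lemma~\ref{lem:jac} for this $\nu$, held fixed. By the product rule,
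\[
\dot{\bar\Phi}=\bar\omega\,\mathsf D\dot S_t+Y,\qquad Y=\frac1n\sum_i(\dot\pi_i\omega_i+\pi_i\dot\omega_i)\Phi_i .
\]
Every nonzero term of $Y$ has $\|\Phi_i\|\le3\tau$, and $\sum_i|\dot\pi_i|=2$. So $\|Y\|\le9\tau/n=9\Delta/\La^2$. Lemma~\ref{lem:jac}(ii), with $h'=h\bar\omega$, gives
\[
\|\dot S_{t+1}\|_{A_t}\le\Big(1-\frac h{8\La}+\frac{9h}{\La^2}\Big)\Delta\le(1-h\La^{-2})\Delta .
\]
As $A_{t+1}\succeq(1-h\La^{-2})A_t$, \eqref{eq:metric} yields $\|\dot S_{t+1}\|_{A_{t+1}}\le\Delta$.

\emph{The count is stable.} In the derivative of the sum in $c_t$, the changing weights $\pi_i$ contribute at most $2$. By \eqref{eq:rho}, the changing $\rho_i$ contribute at most $\La c_t/(K\La)\le1$. By \eqref{eq:dnorm} and Lemma~\ref{lem:jac}(i), the derivative of $\|\bar\Phi\|_{A_t}$ is at most $4\La\Delta+9\Delta/\La^2+\Delta\le\La^2\Delta$ in absolute value. Hence $|\dot c_t|\le4$, and \eqref{eq:claim} follows by induction.

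The score is continuous, equals $K$ outside $U$, and is $4$-Lipschitz on each component of $U$. It is therefore $4$-Lipschitz on $[0,1]$, which is the first assertion.

If the score at $\sigma=0$ is less than $K-4$, then $U=[0,1]$. The final state then satisfies $-\Delta A\preceq\dot A\preceq\Delta A$ almost everywhere, so $A(\sigma)\preceq e^\Delta A(0)$. Integrating \eqref{eq:claim} and using \eqref{eq:metric} gives $\|S(1)-S(0)\|_{A(0)}\le e^\Delta\Delta\le2\Delta$. \qed

\subsection{Proof of Lemma~\ref{lem:track}}

Write $F_t=\Phi_{\bar\nu}(S_t;\lambda_t)$. At $t=0$ we have $s_x\le1/(n^2m)$, and both $\psi(s_x)$ and $w(s_x)\sqrt{s_x}$ are at most $\sqrt{s_x}$. So $\|F_0\|_{A_0}\le(B+b)/(n\sqrt m)\le\Delta$.

Suppose $\|F_t\|_{A_t}\le\Delta$. For $\sigma\in[0,1]$ let $S(\sigma)=S_t+\sigma hF_t$ and $F(\sigma)=\Phi_{\bar\nu}(S(\sigma);\lambda_t)$. Let $\mathsf D_\sigma$ be the derivative of the residual at $S(\sigma)$. The matrices along this segment lie between $(1-h\Delta)A_t$ and $(1+h\Delta)A_t$. By \eqref{eq:metric}, any two of their norms agree within a factor $1+3h\Delta$.

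Put $\phi(\sigma)=\|F(\sigma)\|_{A_t}$. Lemma~\ref{lem:jac}(i) and $3\La h=1$ give $|\dot\phi|\le2\Delta(1+\phi)$, so $\phi\le(1+\Delta)e^{2\Delta}-1\le4\Delta$. Lemma~\ref{lem:jac}(ii) therefore applies on the whole segment. Since
\[
F(1)=\int_0^1(F_t+h\mathsf D_\sigma F_t)\,d\sigma,
\]
we obtain
\[
\|F(1)\|_{A_{t+1}}\le(1+3h\Delta)^2\Big(1-\frac h{4\La}\Big)\Delta\le\Big(1-\frac h{5\La}\Big)\Delta .
\]
By \eqref{eq:white}, $\lambda_tA_{t+1}^{-1}\preceq2I$. Lowering $\lambda_t$ to $\lambda_{t+1}$ thus changes the residual by at most
\[
(\lambda_t-\lambda_{t+1})\|A_{t+1}^{-1}\|_F\le\frac{2\sqrt d}{n\sqrt{md}}\le\frac{2\Delta}{\La^3}\le\frac{h\Delta}{5\La}.
\]
Hence $\|F_{t+1}\|_{A_{t+1}}\le\Delta$.

Finally, \eqref{eq:white} gives $A_t^{-1}\preceq(2/\lambda_t)I\preceq dI$. Since $\psi(s)\le s^{1/\La}$, we get $\psi(x^\top A_t^{-1}x)\le d^{1/\La}\le2$ for $\|x\|\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:ellipsoid}}

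Let $\lambda=8r^2/d$, and define
\[
W=B\int u(s_x)\,d\bar\nu,\qquad\Psi=B\int\psi(s_x)\,d\bar\nu,\qquad H=B\int u(s_x)xx^\top d\bar\nu .
\]
By Lemma~\ref{lem:track} and \eqref{eq:white}, $\frac12A\preceq H+\lambda I\preceq2A$.

Let $H_0\preceq H$ be the part of the last integral that comes from points within $r/\sqrt d$ of $V$. Its trace on $V^\perp$ is at most $Wr^2/d=W\lambda/8$. So its eigenvalues after the $r$ largest sum to at most $W\lambda/8$. The near points therefore contribute to $\Psi$ the amount
\[
\tr(H_0A^{-1})\le2\tr\big(H_0(H_0+\lambda I)^{-1}\big)\le2r+W/4 .
\]
The other points contribute at most $2B\gamma$, by Lemma~\ref{lem:track}. Thus $\Psi\le2\hat r+W/4$.

In the other direction, $u(s)\le2\psi(s)$ for $s\ge1/2$, and $u(s)\le2^{-\La}\le1/B$ for $s<1/2$. So $W\le2\Psi+1$. The two inequalities together give $W\le10\hat r$ and $\Psi\le5\hat r$. Consequently
\[
\tr A\le2(\tr H+\lambda d)\le2(W+8r^2)\le36\hat r^2 .
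\]

Since $\La\le a\le\La+1$, we have $1-w(s)=s^aw(s)\le u(s)+\psi(s)$. Hence
\[
\Big\|\bar q-\int w(s_x)x\,d\bar\nu\Big\|\le\frac{W+\Psi}B\le\frac{15\hat r}B .
\]
The second component of the residual gives
\[
\Big\|\mu-\int w(s_x)x\,d\bar\nu\Big\|\le\sqrt{\tr A}\cdot\frac\Delta b\le\frac{6\hat r\La^3\Delta}B\le\frac{\hat r}B .
\]
Adding these two bounds completes the proof. \qed

\section{Proofs for Section~\ref{sec:sco}}\label{app:sco}

\subsection{Proof of Lemma~\ref{lem:sgd}}

The \emph{ideal run} of Algorithm~\ref{alg:sgd} uses ideal answers and never returns early. Each count $\sum_t\chi_{t,j}$ has mean $T4^{-j}\ge1$. By the Chernoff bound, it exceeds $\La$ times its mean with probability at most $e^{-\La}$. When no count does, the budget \eqref{eq:budget} holds, as checked in the proof of Theorem~\ref{thm:main}. By Theorem~\ref{thm:mean}, part 2, the real and ideal runs can be coupled to agree except with probability $Je^{-\La}+\delta_0\le2\delta_0$. Since $\delta_0\le1/T$, $\kappa\le1$ and $\Theta$ has diameter $1$, it suffices to prove the bound for the ideal run.

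\emph{Few items are far from the subspace.} Take $V_\theta$ from Definition~\ref{def:rank}. Call $z$ \emph{far at $\theta$} if $\dist(\nabla\ell(\theta;z),V_\theta)>r/\sqrt d$. For fixed $\theta$, a fresh item is far with probability at most $r/(n\sqrt m\eps)\le T^{-1/2}$. Let $\gamma_t$ be the fraction of the group's items that are far at $\theta_t$.

In the real run, set $\theta_t=\bar\theta$ after an early return. Then $\theta_t$ is $(\eps,\delta_0)$-DP. Fix two distinct items, and rerun the algorithm with these two replaced by fresh samples. The new iterate is independent of the original two items, so both are far at it with probability at most $1/T$. At most two users have changed. By group privacy, both items are far at $\theta_t$ with probability $O(1/T+\delta_0)$. In the same way, a single item is far at $\theta_t$ with probability $O(T^{-1/2}+\delta_0)$. Expanding the square and using $n_0m\ge\sqrt T$ gives
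\begin{equation}\label{eq:far}
\E\gamma_t^2\lesssim1/T .
\end{equation}
By the coupling, \eqref{eq:far} also holds in the ideal run, which we consider from now on.

\emph{Bias and second moment.} Condition on the data and on the steps before $t$. The mean of an ideal answer depends only on the submitted pair. The conditional mean of $g_t$ therefore telescopes to the mean of the answer to $(q_t,2^Jr)$. By Theorem~\ref{thm:mean}, part 3, it equals $\nabla L_{\calD_0}(\theta_t)+\beta_t$ with $\|\beta_t\|\le16(T^{-1/2}+\gamma_t)$.

The same theorem shows that $g_{t,j}$ and $g'_{t,j}$ have mean squared distance $O(\La^6(4^{-j}+\gamma_t^2))$ from $\nabla L_{\calD_0}(\theta_t)$. This includes $g'_{t,1}=0$. The $J$ levels are conditionally independent, so the conditional variance of $g_t$ is at most a constant times
\[
\sum_{j=1}^J4^j\La^6(4^{-j}+\gamma_t^2)\lesssim\La^6(J+T\gamma_t^2).
\]
With \eqref{eq:far}, we conclude that
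\[
\bar\beta^2:=\max_t\E\|\beta_t\|^2\lesssim1/T,\qquad\Gamma:=\max_t\E\|g_t+\kappa(\theta_t-\bar\theta)\|^2\lesssim\La^7 .
\]

\emph{Convergence.} Let $e_t=\E\|\theta_t-\tilde\theta\|^2$ and $\eta_t=2/(\kappa(t+1))$. Strong convexity and optimality of $\tilde\theta$ give
\[
\ip{\nabla L_{\calD_0}(\theta_t)+\kappa(\theta_t-\bar\theta)}{\theta_t-\tilde\theta}\ge\kappa\|\theta_t-\tilde\theta\|^2 .
\]
Also $2|\ip{\beta_t}{\theta_t-\tilde\theta}|\le\kappa\|\theta_t-\tilde\theta\|^2+\|\beta_t\|^2/\kappa$. Since projection is non-expansive,
\[
e_{t+1}\le(1-\kappa\eta_t)e_t+\eta_t\bar\beta^2/\kappa+\eta_t^2\Gamma .
\]
Multiplying by $t(t+1)$ gives $t(t+1)e_{t+1}\le(t-1)te_t+(2t\bar\beta^2+4\Gamma)/\kappa^2$. Summing over $t$ yields $e_{T+1}\le(\bar\beta^2+4\Gamma/T)/\kappa^2\lesssim\La^7/(\kappa^2T)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $v$ be uniform on $[-1,1]^d$, so that $\E\|v\|\ge\E\|v\|_1/\sqrt d=\sqrt d/2$. For a scale $\beta>0$, an \emph{observation} is $X=v+\beta\xi$, where $\xi$ is drawn afresh and has i.i.d.\ coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$. Define $Y(X)\in\R^d$ by
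\[
Y(X)_j=\frac{\pi(1-v_j^2)}{2\beta}\tan\frac{\pi\xi_j}2 .
\]
Since $\E\tan^2(\pi\xi_j/2)=1$, this vector is centered given $v$, with covariance at most $(4/\beta^2)I$.

Let $\theta$ be a randomized function of finitely many observations, with $\|\theta\|\le1$. Integration by parts gives $\E[v_j\theta_j]=\E\big[\frac{1-v_j^2}2\,\partial_{v_j}\E[\theta_j\mid v]\big]$. The noise density is continuously differentiable on $\R$, so we may differentiate under the integral. This gives
\begin{equation}\label{eq:finger}
\E\ip\theta v=\sum_X\E\ip\theta{Y(X)} .
\end{equation}

Next, let $Y$ be any function of $v$ and one block of observations that, given $v$, is centered with covariance at most $\sigma^2I$. Suppose that changing this block leaves $\theta$ $(\eps',\delta')$-indistinguishable. Let $\theta'$ be the output when the block is resampled. Fix both datasets and apply indistinguishability to the positive and negative parts of $\ip\cdot Y$. Taking expectations,
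\begin{equation}\label{eq:corr}
\E\ip\theta Y\le\E\ip{\theta'}Y+(e^{\eps'}-1)\E|\ip{\theta'}Y|+2\delta'\E\|Y\|\le\big(e^{\eps'}-1+2\delta'\sqrt d\big)\sigma .
\end{equation}
The last step uses that $\theta'$ and $Y$ are independent given $v$.

\emph{Part (a).} Let $\alpha=\min\{1,cr/(n\sqrt m\eps)\}$ for a small constant $c$, and let $\beta=r/(\alpha\sqrt d)$. Each item is $z=\alpha X/\sqrt d$ for a fresh observation $X$. Then $\|z\|\le2$, and $z$ is within $r/\sqrt d$ of the line $\R v$. So $r^\star\le r$ for every $v$.

Apply \eqref{eq:corr} to the sum of $Y(X)$ over one user, with $\sigma=2\sqrt m/\beta$. Since $\delta\sqrt d\le\eps<10$, \eqref{eq:finger} gives
\[
\E\ip\theta v\lesssim n\eps\sqrt m/\beta\le c\sqrt d .
\]
For small $c$, the expected excess risk is therefore $\frac\alpha{\sqrt d}\E[\|v\|-\ip\theta v]\ge\alpha/4$, and some $v$ attains this bound.

For the term $1/\sqrt{nm}$, take items in $\{\pm e_1\}$ with mean $\pm e_1/(4\sqrt{nm})$. Here $r^\star=1$. By Pinsker's inequality, the two laws of the dataset are at total variation distance at most $1/2$. One of them therefore forces risk $\Omega(1/\sqrt{nm})$.

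\emph{Part (b).} Let $\beta=r/\sqrt d$ and $r'=\lfloor cr\rfloor\ge1$ for a small constant $c$. Draw observations $X_1,\dots,X_{r'}$. Let $\calP$ put mass
\[
p=\min\Big\{\frac1{r'},\ \frac1{nm(e^{2\eps}-1)}\Big\}
\]
on each point $X_i/\sqrt d$, and the remaining mass on $0$. Its support lies in the span of $v,X_1,\dots,X_{r'}$, and within $r/\sqrt d$ of $\R v$.

Condition on the index drawn by each item; these indices are independent of $v$ and the $X_i$. If $k_i$ items draw index $i$, then changing $X_i$ changes at most $k_i$ users. By group privacy, the factor multiplying $\sigma$ in \eqref{eq:corr} is at most $e^{k_i\eps}+2k_i\eps e^{k_i\eps}\le3e^{2k_i\eps}$. As $k_i$ is binomial, $\E e^{2k_i\eps}\le\exp(nmp(e^{2\eps}-1))\le e$.

Applying \eqref{eq:corr} to $Y(X_i)$ and using \eqref{eq:finger}, we get $\E\ip\theta v\le6er'/\beta\le6ec\sqrt d$. Applying \eqref{eq:corr} to $X_i-v$ gives $\E\ip\theta{X_i-v}\le3e\beta\le3e$. Thus $\E\ip\theta{X_i}\le\sqrt d/4$, provided $c$ is small and $\sqrt d\ge r$ is large. By Jensen's inequality, $\E\|\sum_iX_i\|\ge r'\E\|v\|\ge r'\sqrt d/2$. The expected excess risk is therefore
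\[
\frac p{\sqrt d}\,\E\Big[\Big\|\sum_iX_i\Big\|-\sum_i\ip\theta{X_i}\Big]\ge\frac{pr'}4=\Omega\Big(\min\Big\{1,\frac r{nm\eps}\Big\}\Big),
\]
and some choice of $v,X_1,\dots,X_{r'}$ attains this bound. \qed

\end{document}
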